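# The Limits of Testing the Efficient Tail Hypothesis: Minimax Rates and a Sharp Detection Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Efficient Tail Hypothesis (ETH) asserts that the directional tail dependence (DTD) between each explanatory variable and each future return is zero. We determine how accurately this can be checked from $n$ independent observations of $M$ pairs, under a second-order condition with exponent $\rho$ on the difference between adjacent quadrants. At confidence level $1-\delta$, the minimax rate for DTD is $\{\log(M/\delta)/n\}^{\rho/(2+2\rho)}$, polynomially slower than the classical rate $n^{-\rho/(1+2\rho)}$ for tail dependence functions. A rank-based estimator attains it without knowing $\rho$, and with no logarithmic cost. We then test the sign-symmetric null, assuming symmetric return margins, $M\to\infty$ and $\log M=o(n)$. We find the exact constant of the detection boundary and attain it with one test that has no tuning parameter. In contrast, the two existing DTD estimators, with any deterministic intermediate threshold, cannot uniformly beat $n^{-1/4}$, and their sign-flip test can reject a true ETH with probability tending to one.

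*Keywords:* adaptive estimation, directional tail dependence, market efficiency, minimax testing, regular variation

## 1 Introduction

Whether extreme price movements help to predict the direction of later ones is a basic question about market efficiency. Jiang et al. (2024) formalize it through the directional tail dependence (DTD) $\lambda$, a signed version of the extremal dependence measure (EDM) of Resnick (2004) and Larsson and Resnick (2012). Their Efficient Tail Hypothesis (ETH) requires $\lambda=0$ for every pair consisting of an explanatory variable and a future return. They propose two estimators, prove asymptotic normality of the first when its bias is negligible, and apply a sign-flip test to thousands of pairs in China's futures market. This leaves open how small a violation of the ETH any method could find.

The benchmark for such questions is a second-order condition with exponent $\rho$, under which the best rate is $n^{-\rho/(1+2\rho)}$ both for the tail index (Hall and Welsh, 1984) and for the stable tail dependence function (Drees and Huang, 1998). For the tail index, Carpentier and Kim (2015) show that ignorance of $\rho$ costs a power of $\log\log n$. More recent work includes concentration bounds for the empirical angular measure (Clémençon et al., 2023) and high-dimensional inference for tail dependence functions (Bücher et al., 2026). Garcin and Nicolas (2026) and Das and Liu (2026) study inference for other directional measures. We are not aware of a minimax theory for the DTD or the EDM.

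In this work, we show that the benchmark fails for the DTD. Suppose that a very large $X$ is followed by a return of $\sqrt s\,X$ on the standardized scale. Then $\lambda=\sqrt s$, whereas the usual tail dependence coefficient is only $s$. For small $s$, the second-order condition allows this response to be confined to a handful of observations. With $n$ independent observations of $M$ pairs, and $L=\log(M/\delta)$ for an error probability $\delta$, we obtain three results.

1. The minimax rate for the $M$ coefficients is $(L/n)^{\rho/(2+2\rho)}$, and one estimator attains it for all $\rho$. If the second-order condition is strengthened near the axes by a weight with exponent $\beta$, the classical exponent returns exactly at $\beta=1/2$.
2. With deterministic intermediate thresholds, the estimators of Jiang et al. (2024) cannot uniformly beat $n^{-1/4}$, however large $\rho$ is.
3. For the sign-symmetric null, under which the sign-flip test is exact, the detection boundary has an exact constant as $M\to\infty$ with $L=o(n)$. This result uses the unweighted condition and symmetric return margins. For $\rho=1$ and unit second-order constant, the boundary is $K^*_1(L/n)^{1/4}$ with $3.77<K_1^*<3.89$.

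Section 2 sets out the background and Section 3 states the results. Section 4 evaluates a finite-sample bound at the dimensions of the futures study, and Section 5 concludes. Proofs are in Appendix A.

## 2 Multivariate extreme-value background

A random vector $\mathbf Z$ is *balanced regularly varying* if $n\mathbb P(\mathbf Z/\sqrt n\in\cdot)$ converges vaguely, away from the origin, to a measure that gives mass one to each set $\{z_i>1\}$ and $\{z_i<-1\}$. For such a pair $(X,Y)$ with Euclidean angular measure $H$,
$$\lambda(X,Y)=\int_{\omega_x>0}\omega_x\omega_y\,dH(\omega).$$

A *market* is the law of explanatory variables $X_1,\dots,X_{p_1}$ and returns $Y_1,\dots,Y_{p_2}$ with continuous margins, which is balanced regularly varying once the margins are transformed to the symmetric Pareto law. That law is the distribution of a fair sign times $\psi(W)$, where $W$ is uniform on $(0,1/2)$ and $\psi(w)=w^{-1/2}-\sqrt2$. The DTD is always computed on this scale.

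We observe $n$ independent replicates of the market. Write $M=p_1p_2$ and $\|\lambda\|=\max_{i,j}|\lambda(X_i,Y_j)|$, so that the ETH reads $\|\lambda\|=0$. The market is *sign-symmetric* if $(X_i,Y_j)$ and $(X_i,-Y_j)$ have the same law for every pair. This implies the ETH.

For one pair, let $U=1-F_X(X)$, $V=1-F_Y(Y)$, $W=\min(V,1-V)$ and $S=\operatorname{sign}(1/2-V)$. The difference between the two adjacent quadrants is
$$D(u,v)=\mathbb E[S\,\mathbb 1\{U\le u,\,W\le v\}],\qquad 0\le u,v\le 1/2 .$$
It is 1-Lipschitz in each argument. Its tail limit is
$$\Delta(u,v)=\lim_{\epsilon\downarrow0}\frac{D(\epsilon u,\epsilon v)}{\epsilon}=\int_{\omega_x>0}\operatorname{sign}(\omega_y)\min(u\omega_x^2,v\omega_y^2)\,dH(\omega),$$
which is homogeneous of degree one and satisfies $|\Delta(u,v)|\le u\wedge v$. Since $\int_0^\infty\min(a^2,rb^2)r^{-3/2}dr=4|ab|$,
$$\lambda=\frac14\int_1^\infty\{\Delta(1,r)+\Delta(r,1)\}\,r^{-3/2}\,dr. \tag{1}$$

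## 3 Methodology

Section 3.1 introduces the model and the lower bound, and Section 3.2 gives a matching estimator. Section 3.3 examines the existing estimators. Section 3.4 identifies the exact detection boundary.

### 3.1 A lower bound

**Definition 3.1.** For $A,\rho>0$ and $\beta\in[0,1]$, let $\mathcal P(A,\rho,\beta)$ be the class of markets in which every pair satisfies
$$|D(u,v)-\Delta(u,v)|\le A\,(u\wedge v)^\beta(u\vee v)^{1+\rho-\beta},\qquad 0<u,v\le1/2. \tag{2}$$

For $\beta=0$, this is the usual uniform second-order condition (see, e.g., Einmahl et al., 2012), imposed only on the difference between quadrants. The sum of the two quadrants, which describes volatility spillover, may converge arbitrarily slowly. Weights of the kind obtained for $\beta>0$ are used by Cai et al. (2015). Put
$$L=\log(M/\delta),\qquad e=\frac{\rho}{2\rho+\max(1,\,2-2\beta)}.$$

**Proposition 3.1 (Lower bound).** *Let $0<\delta\le1/20$ and $L\le n$. There is $c=c(A,\rho,\beta)>0$ such that $\mathcal P(A,\rho,\beta)$ contains a sign-symmetric market $P_0$ and $M$ markets with $\|\lambda\|\ge 2c(L/n)^e$ for which the following hold.*

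*(i) Any test with level $\delta$ at $P_0$ has average power at most $\delta+(\delta/M)^{1/4}<0.53$ against these $M$ markets.*

*(ii) For any estimator, $\|\hat\lambda-\lambda\|\ge c(L/n)^e$ with probability greater than $\delta$ at one of the $M+1$ markets.*

These markets have known margins. Moreover, each quadrant separately satisfies a bound of the form (2), with constant $(A+4^\rho)/2$. The slow rate is therefore not caused by leaving volatility unrestricted, and the lower bound applies to the EDM as well; see the remark in Appendix A.1.

### 3.2 An adaptive estimator

Let $\pi(dz)=z^{-3/2}dz$, a probability measure on $[1,4]$. By (1),
$$\lambda=\sum_{d\ge0}2^{-d-2}(\theta_d+\theta_d'),\qquad \theta_d=\int\Delta(1,4^dz)\,\pi(dz),\quad \theta'_d=\int\Delta(4^dz,1)\,\pi(dz). \tag{3}$$
We choose a separate threshold for each term, by intersecting confidence intervals (Lepski, 1990; Goldenshluger and Nemirovski, 1997).

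Let $N(a,b)$ be the number of observations among the $\lfloor a\rfloor$ largest in $X$ and the $\lfloor b\rfloor$ largest in $Y$, minus the number among the $\lfloor a\rfloor$ largest in $X$ and the $\lfloor b\rfloor$ smallest in $Y$. Set
$$\hat\theta_d(k)=\frac1k\int N(k,4^dkz)\,\pi(dz),\qquad \hat\theta'_d(k)=\frac1k\int N(4^dkz,k)\,\pi(dz).$$

**Definition 3.2.** For $m\ge0$, let $k_m=2^m\lceil L\rceil$, $\ell_m=L+\log\{60(m+1)^2\}$ and $\varepsilon_m=32\sqrt{\ell_m/k_m}$. Starting from $[-1,1]$, intersect successively with the intervals $\hat\theta_d(k_m)\pm2\varepsilon_m$, for $m=0,1,\dots$. Stop just before the intersection would become empty or $4^{d+1}k_m$ would exceed $n/2$. Let $\tilde\theta_d$ be the midpoint of the resulting interval, and define $\tilde\theta_d'$ likewise. The estimator $\tilde\lambda$ is obtained by substituting these values in (3).

**Proposition 3.2 (Adaptive upper bound).** *Let $0<\delta\le1/20$ and $L\le n$, and put $L'=L+\log\log n$. At every market in $\mathcal P(A,\rho,\beta)$, with probability at least $1-\delta$,*
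$$\|\tilde\lambda-\lambda\|\le C(A,\rho,\beta)\times\begin{cases}(L/n)^e,&\beta<1/2,\\ (L'/n)^e\log n,&\beta=1/2,\\ (L'/n)^e,&\beta>1/2.\end{cases}$$

The estimator uses only the ranks, $M$ and $\delta$. For $\beta<1/2$ it matches Proposition 3.1 simultaneously in $n$, $M$ and $\delta$. Adaptation is free because the dominant terms of (3) are estimated from only $O(L)$ observations.

When the class is known, rejecting if $\|\tilde\lambda\|$ exceeds the displayed bound gives a level-$\delta$ test of the full ETH within the class. It detects any violation larger than twice that bound with probability at least $1-\delta$.

### 3.3 The existing estimators

The first estimator of Jiang et al. (2024) is three times the average of $x^+y/r^2$ over observations with $r=\|(x^+,y)\|_2>r_0$. The second is $2(\hat\sigma^+-\hat\sigma^-)$, where $\hat\sigma^\pm$ averages $x^+y^\pm/r^2$ over observations with $r=\|(x^+,y^\pm)\|_2>r_0$. Their test recomputes the estimator after flipping the signs of $y$ at random.

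**Proposition 3.3.** *Let $M=1$ and let $\hat\lambda$ be either estimator, applied to exactly standardized data with a deterministic threshold such that $r_0\to\infty$ and $n/r_0^2\to\infty$. In every class $\mathcal P(A,\rho,\beta)$:*

*(i) there is a fixed market satisfying the ETH at which the sign-flip p-value tends to zero in probability;*

*(ii) for some $c>0$, $\ \liminf_n\sup_{P}P(|\hat\lambda-\lambda|\ge cn^{-1/4})\ge1/2$.*

Thus $\tilde\lambda$ improves on both estimators by a power of $n$ whenever $\rho>\max(1/2,1-\beta)$.

### 3.4 The sharp detection boundary

We now take $\beta=0$ and assume that the returns have symmetric margins, as they do after exact standardization. Let
$$h(a)=\tfrac12\{(1+a)\log(1+a)+(1-a)\log(1-a)\},\qquad |a|\le1.$$

**Definition 3.3.** Fix a pair, with sample $(U_l,W_l,S_l)_{l\le n}$. For a rectangle $B=(u_1,u_2]\times(v_1,v_2]$, let $N_B$ be the number of points $(U_l,W_l)$ in $B$ and $\Sigma_B$ the sum of their signs. Its *depth* is $k_B=\min(\#\{l:U_l\le u_2\},\#\{l:W_l\le v_2\})$. Define
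$$G=\max\sum_B\{N_B\,h(\Sigma_B/N_B)-6\log(2k_B)\},$$
where the maximum is over families of pairwise disjoint rectangles with $N_B\ge1$, including the empty family. The *rectangle test* rejects if $G\ge\log(2M/\delta)$ for at least one pair.

The statistic depends only on the signs of $Y$ and the ranks of $X$ and $|Y|$. It is a penalized likelihood ratio, in the spirit of the multiscale tests of Dümbgen and Spokoiny (2001). Adding evidence over disjoint rectangles is what yields the exact constant.

For measurable $s:(0,1)\to[0,\infty)$, write $\Phi(y)=\int_y^1s$ and
$$\mathcal J(s)=\rho\int_0^1\Big\{\frac{\Phi(y)}{1+\rho}\Big\}^{1+1/\rho}\frac{dy}{1-y^2}.$$
Define
$$K_\rho=\sup_{\mathcal J(s)\le1}\int_0^1\sqrt{s(y)}\,dy,\qquad K^*_\rho=\big(1+2^{-\rho/(2+\rho)}\big)^{(2+\rho)/(2+2\rho)}K_\rho. \tag{4}$$
These constants are finite and positive, and $3.77<K_1^*<3.89$; see Appendix A.4.

**Proposition 3.4 (Sharp adaptive boundary).** *Fix $A,\rho>0$ and $\delta\in(0,1)$. Let $\mathcal A_n(c)$ consist of the markets in $\mathcal P(A,\rho,0)$ with symmetric return margins and*
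$$\|\lambda\|\ge c\,r_n,\qquad r_n=A^{1/(2+2\rho)}(L/n)^{\rho/(2+2\rho)}.$$

*(i) For all $n$ and $M$, the rectangle test has level $\delta$ at every sign-symmetric market.*

*Suppose further that $M\to\infty$ and $L/n\to0$.*

*(ii) If $c>K_\rho^*$, its power tends to one uniformly over $\mathcal A_n(c)$.*

*(iii) If $c<K^*_\rho$, any test with level $\delta$ at all sign-symmetric markets has worst-case power at most $\delta+o(1)$ over $\mathcal A_n(c)$.*

The same test is thus optimal, including the constant, for every $A$ and $\rho$. The two terms inside the bracket in (4) correspond to two mechanisms. In the first, the very largest values of $X$ are followed by moderately large returns. In the second, the very largest returns are preceded by moderately large values of $X$.

## 4 Application

Jiang et al. (2024) study 55 assets and retain every tenth of 110,985 observations, so $n\le11{,}099$. Consider the construction of Appendix A.1 with $p_1=p_2=55$, $b=1$, $s=0.03$ and $\tau=s^2/4$. Since $sv-s^2/4\le v^2$, all its markets lie in $\mathcal P(1,1,0)$. In this class, the remainder in (2) is at most the probability that two independent variables both exceed the lower of the two thresholds. Appending the variables $-X_i$, as in that study, does not affect membership.

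Each alternative has $\|\lambda\|=\sqrt{0.03}>0.173$, and $2n\tau<5$. By (6) below, every test with level $0.01$ at $P_0$ has average power at most
$$0.01+\{0.01\,(\exp(5)-1)/3025\}^{1/2}<0.033.$$
For comparison, the largest DTD reported in their table of significant pairs is $0.145$. At this sample size, a larger violation can be almost invisible to every valid test. This is a worst-case statement, and it does not assert that the futures data resemble our construction.

## 5 Conclusion

The DTD gives substantial weight to directions close to the axes. Under the usual second-order condition, this makes it harder to estimate than a tail dependence coefficient, but it also removes the cost of adaptation. For the sign-symmetric null in a large market, the limit of detection is known exactly and is attained without selecting a threshold.

Several questions remain. Our bounds for $\beta\ge1/2$ match only up to logarithmic factors. For the full ETH null we obtain the rate when $\beta<1/2$, but not the constant. All results assume independent replicates. Finally, the numerical constants in Definitions 3.2 and 3.3 are conservative, and we make no claim about the computational cost or small-sample performance of these procedures.

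## Appendix A: Proofs

Throughout, $x=L/n$ and $\gamma=1+\rho-\beta$. The constant $C$ may depend on $(A,\rho,\beta)$.

### A.1 Proof of Proposition 3.1

We switch on a dependence far in the tail, as in Hall and Welsh (1984). Take $b,s\in(0,1]$ and $0<\tau\le s/2$. Let $W$ be uniform on $(0,1/2)$ and put
$$W'=\begin{cases}W/s,&W\le s/2,\\ (1/2-W)/(1-s),&W>s/2.\end{cases}$$
Then $W'$ is also uniform on $(0,1/2)$. Under $P_0$, let $X_i=\xi_i\psi(W)$ and $Y_j=S_j\psi(W')$, with all $\xi_i,S_j$ independent fair signs, independent of $W$. Let $P_{ij}$ have density $1+b\,\xi_iS_j\mathbb 1\{W\le\tau\}$ relative to $P_0$.

Integrating out $\xi_i$ or $S_j$ removes the perturbation. Hence the margins and all pairs other than $(i,j)$ are unchanged. Extremes lie asymptotically on finitely many rays, so these laws are markets. For the perturbed pair,
$$D(u,v)=b\min(u,sv,\tau),\qquad\Delta(u,v)=b\min(u,sv),\qquad\lambda=b\sqrt s.$$
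The difference $\Delta-D$ vanishes unless $v>\tau/s$, and it is at most $b(u\wedge v)^\beta(sv)^{1-\beta}$. Therefore (2) holds if
$$b\,s^{\gamma}\le A\tau^\rho. \tag{5}$$

Let $\Lambda_{ij}$ be the likelihood ratio for $n$ observations. Given $W$, the products $\xi_iS_j$ are orthonormal. The average $\bar\Lambda$ of the $\Lambda_{ij}$ thus has variance $\{(1+2\tau b^2)^n-1\}/M$ under $P_0$. By Cauchy–Schwarz, a test $\phi$ with $\mathbb E_0\phi\le\delta$ has average power
$$\mathbb E_0[\phi\bar\Lambda]\le\delta+\big[\delta\{\exp(2n\tau b^2)-1\}/M\big]^{1/2}. \tag{6}$$

We choose the parameters as follows.

- If $\beta\le1/2$, take $b=1$, $\tau=x/4$ and $s=(A\tau^\rho)^{1/\gamma}$.
- If $\beta>1/2$, take $s=1$, $\tau=(x/4A^2)^{1/(1+2\rho)}$ and $b=A\tau^\rho$.

Both choices are admissible for $x\le x_0(A,\rho,\beta)$. They satisfy (5), give $2n\tau b^2=L/2$, and make $\lambda$ a constant multiple of $x^e$. For $x_0<x\le1$, use $x_0$ in place of $x$. Now (6) gives (i). If (ii) failed, the test $\mathbb 1\{\|\hat\lambda\|\ge cx^e\}$ would have level $\delta$ and power at least $0.95$, contradicting (i). ∎

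*Remark.* The two quadrant probabilities equal $\frac12\min(u,sv)\pm\frac12D(u,v)$ plus a contribution from $W>s/2$. On that branch $W+(1-s)W'=1/2$, so the contribution is at most $\frac12(u\wedge v)\mathbb 1\{u\vee v\ge1/4\}$. This gives the constant $(A+4^\rho)/2$. The EDM of $(X_i^+,Y_j^+)$ differs by $\lambda/4$ between $P_0$ and $P_{ij}$.

### A.2 Proof of Proposition 3.2

**Lemma A.1.** *Let $E$ be an event with $n\mathbb P(E)=\mu$, let $Z$ be a real random variable, and let $1\le\ell\le\mu$. For $n$ independent replicates, with probability at least $1-4\exp(-\ell)$,*
$$\sup_z\big|\#\{l:E_l,\ Z_l\le z\}-n\mathbb P(E,Z\le z)\big|\le4\sqrt{\mu\ell}.$$

*Proof.* By Bernstein's inequality, the number $N$ of occurrences of $E$ satisfies $|N-\mu|\le2\sqrt{\mu\ell}$ except with probability $2\exp(-\ell)$. In that case $N\le3\mu$. Massart's (1990) inequality, $\mathbb P(\|F_N-F\|_\infty>\epsilon)\le2\exp(-2N\epsilon^2)$, applied conditionally on $N$, bounds the remaining deviation by $\sqrt{3\mu\ell/2}$ with the same exceptional probability. ∎

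**Step 1: stochastic error.** Let $\theta_d(k)=(n/k)\int D(k/n,4^dkz/n)\,\pi(dz)$, and define $\theta'_d(k)$ analogously. We claim that, for $\ell\ge1$, with probability at least $1-36\exp(-\ell)$,
$$|\hat\theta_d(k)-\theta_d(k)|\vee|\hat\theta'_d(k)-\theta'_d(k)|\le32\sqrt{\ell/k} \tag{7}$$
for all $d$ with $4^{d+1}k\le n/2$. All four quantities lie in $[-1,1]$, so assume $\ell\le k$.

Put $g(y)=\pi([y,\infty))$, which is 1-Lipschitz and vanishes on $[4,\infty)$. Let $R_l$ and $Q_l$ be the ranks of $U_l$ and $V_l$. The upper-quadrant part of $\hat\theta_d(k)$ is
$$k^{-1}\sum_l\mathbb 1\{R_l\le k\}\,g\big(Q_l/(4^dk)\big).$$
We make three replacements.

First, apply Lemma A.1 with $E=\{V\le4^{d+1}k/n\}$, $Z=V$ and exponent $4^d\ell$. It shows that replacing $Q_l$ by $nV_l$ changes each value of $g$ by at most $8\sqrt{\ell/k}$. This also covers observations outside $E$, whose ranks are at least the number of observations in $E$. Summed over $d$, the exceptional probability is below $5\exp(-\ell)$.

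Second, apply the lemma with $E=\{U\le k/n\}$ and $Z=V$. The index sets $\{R_l\le k\}$ and $\{U_l\le k/n\}$ are nested, so exchanging them costs at most $4\sqrt{\ell/k}$.

Third, on the same event, replacing the resulting sum by its expectation costs at most $4\sqrt{\ell/k}$, for all $d$ at once.

The total is $16\sqrt{\ell/k}$, with exceptional probability $9\exp(-\ell)$. Repeating the argument with $1-V$ in place of $V$, and with the two coordinates exchanged, proves (7).

**Step 2: threshold selection.** Since $36M\sum_m\exp(-\ell_m)\le\delta$, we may assume that (7) holds at $(k_m,\ell_m)$ for every $m$ and every pair. By (2), when $4^{d+1}k_m\le n/2$,
$$|\theta_d(k_m)-\theta_d|\le b_m:=(A\vee2^\rho)(k_m/n)^\rho\,4^{(d+1)\gamma}.$$
Let $E_d=|\tilde\theta_d-\theta_d|\le2$. We claim that $E_d\le6\max(b_m,\varepsilon_m)$ for every $m$.

If $4^{d+1}k_m>n/2$, then $b_m\ge1$ and there is nothing to prove. Otherwise, if $b_{m'}\le\varepsilon_{m'}$ for all $m'\le m$, then all intervals up to $m$ contain $\theta_d$, so $E_d\le4\varepsilon_m$. If not, let $m'$ be the first index with $b_{m'}>\varepsilon_{m'}$. When $m'=0$, we have $b_m>\varepsilon_0>2$. When $m'\ge1$, we have $E_d\le4\varepsilon_{m'-1}\le4\sqrt2\,\varepsilon_{m'}\le6b_m$. This proves the claim.

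Rounding up to the grid, we obtain for every real $k\ge L$
$$E_d\le C\Big[(k/n)^\rho4^{d\gamma}+\Big\{\frac{L+\log(2+\log_2(k/L))}{k}\Big\}^{1/2}\Big]. \tag{8}$$
The same bound holds for $|\tilde\theta'_d-\theta'_d|$.

**Step 3: summation.** Put $\chi=2\gamma/(1+2\rho)$, which exceeds one exactly when $\beta<1/2$.

In that case, define the real number $d_*\ge0$ by $x^\rho4^{d_*\gamma}=1$, so that $2^{-d_*}=x^e$. For $d\le d_*$, take $k=L\,4^{\chi(d_*-d)}$ in (8). This gives
$$2^{-d}E_d\le Cx^e(1+d_*-d)^{1/2}\,2^{-(\chi-1)(d_*-d)},$$
whose sum is $O(x^e)$. The terms with $d>d_*$ also sum to $O(x^e)$, because $E_d\le2$.

For $\beta\ge1/2$, put $z_d=(L'/n)^\rho4^{d\gamma}$. If $z_d\le1$, take $k=L'z_d^{-2/(1+2\rho)}\in[L',n]$. In all cases,
$$2^{-d}E_d\le C\min\{2^{-d},\ (L'/n)^e\,2^{(\chi-1)d}\}.$$
The sum is $O((L'/n)^e)$ if $\chi<1$, and $O((L'/n)^e\log n)$ if $\chi=1$. ∎

### A.3 Proof of Proposition 3.3

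Let $W$ be uniform on $(0,1/2)$ and $W'=W+1/4$ modulo $1/2$. Under $Q_b$, put $X=\xi\psi(W)$ and $Y=S\psi(W')$, where the signs are independent of $W$ and $\mathbb P(\xi,S)=(1+b\xi S)/4$. Then
$$0\le D(u,v)\le b(u\wedge v)\mathbb 1\{u\vee v\ge1/4\}.$$
Hence $\lambda=0$, and (2) holds for $b=\min(1/2,A4^{-\rho})$.

Let $\kappa=n/r_0^2$, and let $Z^\pm$ be the sum of $|XY|/(X^2+Y^2)$ over exceedances with $X>0$ and $\pm Y>0$. When one of $|X|,|Y|$ tends to infinity, the other tends to $c_0=2-\sqrt2$. Also $\mathbb E[|X|^{-1}\mathbb 1\{|X|>r_0\}]\sim\frac43r_0^{-3}$. Consequently,
$$\mathbb EZ^\pm\sim\tfrac23c_0(1\pm b)\kappa/r_0,\qquad \operatorname{Var}Z^\pm=O(\kappa/r_0^2).$$
The exceedance counts are $3\kappa\{1+o_P(1)\}$ for the first estimator and $2\kappa\{1+o_P(1)\}$ for each half of the second. For both estimators, $r_0\hat\lambda\to\frac43c_0b$ in probability.

A sign-flipped sample has law $Q_0$, so its estimate is $o_P(1/r_0)$. The expected p-value therefore tends to zero, proving (i). This also proves (ii) along indices with $r_0\le n^{1/4}$.

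For the remaining indices, take $Y=SX$ with an independent fair sign $S$, so that $D\equiv0$. Each estimator is a smooth, scale-invariant function of finitely many cell counts with means of order $\kappa$. Its derivative in the count of $\{r_0/\sqrt2<X=Y\le r_0\}$ is positive. By the multinomial central limit theorem and the delta method, $\sqrt\kappa\,\hat\lambda$ has a nondegenerate centered normal limit. Since $\kappa^{-1/2}>n^{-1/4}$, (ii) follows. ∎

### A.4 The constants and a variational inequality

From here on, $\beta=0$ and $e=\rho/(2+2\rho)$. By scaling, $\int\sqrt s\le K_\rho\mathcal J(s)^e$. Hölder's inequality gives
$$K_\rho\max\{I^e+I'^e:I,I'\ge0,\ I+2I'\le1\}=K_\rho^*. \tag{9}$$

Put $T=\rho\{\Phi/(1+\rho)\}^{1+1/\rho}$. If $\mathcal J(s)\le1$, then
$$\Big(\int\sqrt s\Big)^2\le\int(1+T)\int\frac{s}{1+T}\le2\int_0^\infty\frac{d\varphi}{1+\rho\{\varphi/(1+\rho)\}^{1+1/\rho}}<\infty.$$
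In particular, $K_1\le\sqrt{2\pi}$. Conversely, for $\rho=1$ and $\Phi(y)=1.98(y^{-1/3}-1)$,
$$\mathcal J=0.9801\sum_{k\ge0}\frac6{(6k+1)(6k+2)(6k+3)}<1,\qquad\int\sqrt s=\sqrt{5.94}.$$
These two bounds give $3.77<K_1^*<3.89$.

**Lemma A.2.** *Let $T\ge0$ be continuous on $[0,1]$ with $T(1)=0$. Put $I=\int_0^1T(y)(1-y^2)^{-1}dy$ and $\Phi=(1+\rho)(T/\rho)^{\rho/(1+\rho)}$. Then*
$$\frac14\int_0^\infty\min_{0\le y\le1}\{y+z\Phi(y)\}\,z^{-3/2}dz\le K_\rho I^e.$$

*Proof.* Replacing $\Phi$ by its greatest convex minorant leaves the inner minimum unchanged, since the two functions have the same affine minorants. The minorant has the form $\int_y^1s$, with $s\ge0$ nonincreasing and $\mathcal J(s)\le I$. The inner minimum then equals $\int_0^1\min\{1,zs(y)\}dy$. Integrating over $z$ gives $\int\sqrt s$. ∎

We will use the following properties of $h$. It is even and convex, with $h''(y)=1/(1-y^2)$. It satisfies $a^2/2\le h(a)\le a^2$, and $h(ca)\le c^2h(a)$ for $|c|\le1$.

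### A.5 Proof of Proposition 3.4(i) and (ii)

**Level.** Condition on all $(U_l,W_l)$. The signs are then independent and fair. For a fixed set of $N$ points with sign sum $\Sigma$,
$$\mathbb E\exp\{Nh(\Sigma/N)\}=\sum_{i=0}^N\binom Ni(i/N)^i(1-i/N)^{N-i}\le N+1.$$
Rectangles of depth $k$ cut out at most $2k^3$ distinct nonempty sets. Indeed, if $\#\{U_l\le u_2\}=k$, the set is determined by $\#\{U_l\le u_1\}$ and by its two points with extreme $W$. The other case is symmetric. Each such set has $N\le k$.

Disjoint sets have independent signs. Bounding the maximum over families by a sum gives
$$\mathbb E\exp(G)\le\prod_{k\ge1}\{1+2k(2k)^{-6}\}^{2k^3}\le\exp(\pi^2/96)<2.$$
Markov's inequality and a union bound over pairs prove (i).

**Power.** Put $t=(x/A)^{1/(1+\rho)}$ and $R=t/x$. Then $t\to0$, $R\to\infty$ and $r_n=R^{-1/2}$. Choose $\eta>0$ with $K_\rho^*(1+\eta)^e+2\eta<c$, and consider a pair with $|\lambda|\ge cr_n$. All limits below are uniform over such pairs.

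*Step 1: reduction to directions near the axes.* Suppose that, for some $u,v\le1/2$ with $u\wedge v=\kappa x$ and $\kappa\ge1$,
$$|D(u,v)|>4x\sqrt{\kappa(1+\log\kappa)}.$$
Take $B=(0,u]\times(0,v]$. By Chebyshev's inequality, with probability $1-O(1/L)$ we have $N_B\le k_B\le3\kappa L$ and $|\Sigma_B|\ge3.9L\sqrt{\kappa(1+\log\kappa)}$. For large $L$, it follows that
$$G\ge2.5L(1+\log\kappa)-6\log(6\kappa L)\ge2L,$$
and the test rejects. We may therefore assume that no such $u,v$ exist.

For $1/R\le z\le1$, take $\kappa=z^{-(2+2\rho)/(1+2\rho)}$, $u=\kappa x$ and $v=\kappa zt$. Then $u\le v\le tR^{1/(1+2\rho)}\to0$, and (2) gives
$$|\Delta(1,Rz)|\vee|\Delta(Rz,1)|\le4\sqrt{(1+\log\kappa)/\kappa}+\kappa^\rho z^{1+\rho}\le Cz^\zeta, \tag{10}$$
for a fixed $\zeta$ with $1/2<\zeta<(1+\rho)/(1+2\rho)$. By (1),
$$\frac\lambda{r_n}=\frac14\int_{1/R}^\infty\{\Delta(1,Rz)+\Delta(Rz,1)\}z^{-3/2}dz.$$
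By (10) and $|\Delta(u,v)|\le u\wedge v$, we can fix $z_0\in(0,1)$ so that the range outside $[z_0,1/z_0]$ contributes at most $\eta$ in absolute value.

*Step 2: a large DTD requires information.* Fix a large integer $J$. Put $u_l=lx/J$ for $0\le l\le J^2$, and $\bar u=Jx$. For $1\le l\le J^2$, define numbers in $[0,1]$ by
$$a_l=\frac Jx\max_{\bar u\le v\le1/2}|D(u_l,v)-D(u_{l-1},v)|,\qquad a'_l=\frac Jx\max_{\bar u\le u\le1/2}|D(u,u_l)-D(u,u_{l-1})|.$$
Let $I=J^{-1}\sum h(a_l)$, $I'=J^{-1}\sum h(a'_l)$ and $T(y)=J^{-1}\sum(a_l-y)_+$. Then $T\le J$ and $\int_0^1T(y)(1-y^2)^{-1}dy=I$. For $u\le\bar u\le v\le1/2$ and $y\in[0,1]$, telescoping and the Lipschitz property give
$$|D(u,v)|\le yu+x\{T(y)+1/J\}.$$

Given $y$ and $z\in[z_0,1/z_0]$, choose
$$w=[\{T(y)+1/J\}/\rho]^{1/(1+\rho)},\qquad u=xw/z,\qquad v=tw.$$
For large $J$, and then large $n$, we have $u\le\bar u\le v\le1/2$. With $\Phi$ as in Lemma A.2, (2) yields
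$$|\Delta(1,Rz)|\le y+z\Big\{\frac{T(y)+1/J}{w}+w^\rho\Big\}\le y+z\Phi(y)+Cz_0^{-1}J^{-\rho/(1+\rho)}.$$
The same argument applies to $\Delta(Rz,1)$. Taking $J$ large enough and applying Lemma A.2, we obtain
$$c\le|\lambda|/r_n\le K_\rho(I^e+I'^e)+2\eta.$$
By (9) and the choice of $\eta$, this forces $I+2I'>1+\eta$.

*Step 3: the statistic collects this information.* By (2) and (10), $D(u_l,u_{l'})=o(x)$ for all $l,l'\le J^2$. Let $v_l^*$ and $u_l^*$ attain the maxima defining $a_l$ and $a_l'$. Consider the pairwise disjoint rectangles
$$(u_{l-1},u_l]\times(\bar u,v_l^*],\qquad(\bar u,u_l^*]\times(u_{l-1},u_l],\qquad(u_l^*,1]\times(u_{l-1},u_l],$$
omitting any that contain no observation.

Each sign sum has variance $O(L)$. The first rectangle has $|\Sigma_B|=a_lL/J+o_P(L)$, and it lies in a strip containing $L/J+o_P(L)$ points. The other two each have $|\Sigma_B|=a'_lL/J+o_P(L)$; for the third we use $\mathbb E[S\mid W]=0$. Together they lie in a strip containing $2L/J+o_P(L)$ points.

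By convexity and $h(0)=0$, we have $\sum N_Bh(\Sigma_B/N_B)\ge Nh(\sum|\Sigma_B|/N)$ whenever $N\ge\sum N_B$. Apply this within each strip. All depths are $O_P(L)$, so the penalties total $o_P(L)$. Uniform continuity of $h$ gives
$$G\ge L(I+2I')-o_P(L)\ge(1+\eta)L-o_P(L).$$
This exceeds $L+\log2$ with probability tending to one. ∎

### A.6 Proof of Proposition 3.4(iii)

We superpose copies of the perturbation in Appendix A.1, with $t$ and $R$ as above.

*Step 1: layers.* A *layer system* is a finite family of positive triples $(w_l,s_l,\tau_l)$ such that $\sum w_l\le1$ and
$$\sum_lw_l(s_lv-\tau_l)_+\le v^{1+\rho}\quad\text{for all }v\ge0. \tag{11}$$
Its *value* is $\sum w_l\sqrt{s_l}$. Its *cost* is $\int_0^\infty h(a(u))du$, where $a(u)=\sum w_l\mathbb 1\{u<\tau_l\}$.

Given $s$ with $\mathcal J(s)<\infty$, put $\omega=\{\Phi/(1+\rho)\}^{1/\rho}$ and $\tau=s\omega$. Changing variables from $y$ to $\Phi(y)$ gives
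$$\int_0^1(sv-\tau)_+dy\le v^{1+\rho},\qquad\int_y^1\tau=\rho\,\omega(y)^{1+\rho}.$$
Let $a(u)$ be the Lebesgue measure of $\{y:\tau(y)>u\}$. Since $h'$ increases, $h(a(u))\le\int_{\{\tau>u\}}h'$. Therefore
$$\int_0^\infty h(a(u))du\le\int_0^1\tau h'=\int_0^1\rho\,\omega^{1+\rho}h''=\mathcal J(s).$$

Now restrict to a set where $s$ and $\tau$ are bounded away from zero and infinity. Round $s$ down and $\tau$ up to powers of $1+\epsilon$. This produces a layer system with cost at most $(1+\epsilon)\mathcal J(s)$ and value arbitrarily close to $\int\sqrt s$.

By (9), we can thus fix $\eta\in(0,1/3)$ and two layer systems, the second denoted by primes, with costs $I,I'$ such that
$$I+2I'\le1-3\eta,\qquad(1-\eta)\Big(\sum w_l\sqrt{s_l}+\sum w_l'\sqrt{s_l'}\Big)>c.$$

*Step 2: the asymmetry.* Put $\bar t=t(\sum w_ls_l+\sum w'_ls'_l)^{1/\rho}$. Let $\kappa_1,\kappa_2,\kappa_3$ be the measures on the positive quadrant with distribution functions
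$$D_1=\sum w_l\min(u,s_lv/R,x\tau_l),\quad D_2=\sum w'_l\min(v,s'_lu/R,x\tau'_l),\quad D_3=A\min(u,v,\bar t)^{1+\rho}.$$
Each is carried by finitely many segments through the origin, inside a square of side $O(t)$. The tail limits $\Delta_1,\Delta_2$ are obtained by deleting the last entry of each minimum, and $D_3$ has tail limit zero. By (11),
$$0\le\Delta_1-D_1\le Av^{1+\rho},\qquad0\le\Delta_2-D_2\le Au^{1+\rho}.$$
The sum of these two remainders is also at most $A\bar t^{\rho}(u\vee v)$. Considering $u\wedge v\le\bar t$ and $u\wedge v>\bar t$ separately shows that
$$|\Delta_1+\Delta_2-D_1-D_2-D_3|\le A(u\vee v)^{1+\rho}.$$
Hence a pair with $D=(1-\eta)(D_1+D_2+D_3)$ satisfies (2), and by (1) it has $\lambda>cr_n$.

*Step 3: the markets.* Attach marks $(q,f)$ to the points $(u,v)$ of the three measures:
$$(q_1,f_1)=(\eta,\ a(u/x)),\qquad(q_2,f_2)=(\tfrac12,\ a'(v/x)),\qquad(q_3,f_3)=(\tfrac12,\ 2A(1+\rho)u^\rho/\eta).$$
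Let $\mu=\mu_1+\mu_2+\mu_3$ be the marked measure with $d\mu_m=(1-\eta)\,d\kappa_m/(q_mf_m)$. Its total mass $|\mu|$ is $O(t)$, and $f\le1$ for large $n$. The three components have the following bounds on their marginal densities.

| | $m=1$ | $m=2$ | $m=3$ |
|---|---|---|---|
| density of $u$ under $q\,\mu_m$ | $1-\eta$ | $O(1/R)$ | $\eta/2$ |
| density of $v$ under $\mu_m$ | $O(1/R)$ | $2(1-\eta)$ | $\eta$ |

For large $n$, the two rows sum to at most $1$ and $2$, respectively.

Define $P_0$ as follows. With probability $|\mu|$ a *crisis* occurs, and $(u,v,q,f)$ is drawn from $\mu/|\mu|$. In a crisis, all $W_j$ equal $v$, and the $\xi_i$ are independent Bernoulli$(q)$ variables. Set $U_i=u$ if $\xi_i=1$, and otherwise draw $U_i$ uniformly from $(1/2,3/4)$.

Outside a crisis, draw all $U_i$ and $W_j$ independently, with the densities that complete their margins to uniform laws on $(0,1)$ and $(0,1/2)$. The table shows that this is possible. In all cases, the $S_j$ are independent fair signs. Finally, transform to symmetric Pareto margins.

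Let $P_{ij}$ have density $1+Z_{ij}$ relative to $P_0$, where
$$Z_{ij}=fS_j(\xi_i-q)/(1-q)$$
in a crisis and $Z_{ij}=0$ otherwise. Integrating out $S_j$, or $(\xi_i,U_i)$, removes the perturbation. The margins and all other pairs are therefore unchanged. For the pair $(i,j)$,
$$D(u,v)=\int_{(0,u]\times(0,v]}qf\,d\mu=(1-\eta)(D_1+D_2+D_3)(u,v).$$

Near the origin, $\mu$ has constant intensity on each of finitely many rays, and the marks converge along each ray. The completing densities are constant in the tails. Thus these laws are balanced regularly varying, $P_0$ is sign-symmetric, and $P_{ij}\in\mathcal A_n(c)$.

*Step 4: indistinguishability.* We reveal the latent variables, which can only help a test. The Kullback–Leibler divergence per observation is
$$\mathbb E_0h(Z_{ij})=\int\Big\{q\,h(f)+(1-q)\,h\Big(\frac{qf}{1-q}\Big)\Big\}d\mu\le\int\frac{q\,h(f)}{1-q}\,d\mu.$$
The three components contribute at most $xI$, $2xI'$ and $O(t^{1+2\rho})=o(x)$. Under $P_{ij}$, the log-likelihood ratio $\log\Lambda_{ij}$ of the sample therefore has mean at most $(1-3\eta+o(1))L$. Its variance is $O(L)$, because $(1+z)\log^2(1+z)\le z^2\le2h(z)$ for $|z|\le1$.

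We finish by the truncated second-moment method (see, e.g., Ingster and Suslina, 2003). Put $\tilde\Lambda_{ij}=\Lambda_{ij}\mathbb 1\{\log\Lambda_{ij}\le(1-\eta)L\}$. By Chebyshev's inequality, $\mathbb E_0\tilde\Lambda_{ij}\to1$ uniformly in $(i,j)$. The $Z_{ij}$ are centered and orthogonal, so for distinct pairs
$$\mathbb E_0[\tilde\Lambda_{ij}\tilde\Lambda_{i'j'}]\le\mathbb E_0[\Lambda_{ij}\Lambda_{i'j'}]=1.$$
Consequently,
$$\mathbb E_0\Big(\frac1M\sum_{i,j}\tilde\Lambda_{ij}-1\Big)^2\le\frac{\exp\{(1-\eta)L\}}M+o(1)\to0.$$
Since also $\mathbb E_0|\Lambda_{ij}-\tilde\Lambda_{ij}|\to0$, the average likelihood ratio tends to one in $L^1(P_0)$. Every level-$\delta$ test thus has average power at most $\delta+o(1)$. ∎
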